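\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[title]{appendix}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\bC}{\mathbf C}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\oPi}{\overline\Pi}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Lower bounds for removing the Euler--Maruyama bias of gradient-adjusted underdamped Langevin dynamics}
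\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zuo, Osher and Li showed that the Euler--Maruyama scheme for gradient-adjusted underdamped Langevin dynamics (GAUL) reaches a biased version of a Gaussian target in $\widetilde{\mathcal O}(\sqrt\kappa)$ steps, where $\kappa$ is the condition number. They proposed removing the bias with a Metropolis--Hastings test. We prove that testing each step removes all of the acceleration. In dimension $d\ge150$, the adjusted chain needs $\Omega(\kappa d^{1/3})$ steps on some Gaussian target, even from a warm start. This holds for the Euler scheme of every Langevin diffusion with a constant, possibly non-symmetric, coefficient matrix chosen before the target. It allows any number of momenta, any prescribed step sizes, and non-reversible momentum flips. The Metropolis-adjusted Langevin algorithm, which has no momentum, attains this order when $d$ is large and $\log\kappa\le d^{1/3}$. The proof rests on a diffusive displacement bound for non-reversible Metropolis chains. For unadjusted Euler schemes with fixed parameters, we show that the best linear convergence rate compatible with a small total variation bias $\varepsilon$ on all Gaussian targets is $1-\Theta(\varepsilon/\sqrt{\kappa d})$, and that GAUL attains it. We also give limits on trajectory-wise tests and on the preconditioner of GAUL.
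\end{abstract}

\section{Introduction}
Drawing samples from a density $\pi\propto\exp(-f)$ on $\R^d$ is a basic task in Bayesian computation and molecular simulation. Many samplers discretize a stochastic differential equation that preserves $\pi$. Discretization shifts the stationary distribution, and there are two standard remedies for this bias: a smaller step size, or a Metropolis--Hastings test. For overdamped Langevin dynamics, the second remedy gives the Metropolis-adjusted Langevin algorithm (MALA). Its warm-start mixing time scales like $d^{1/3}$ on the standard Gaussian \cite{RR,Chewi}, and its worst-case mixing time is linear in the condition number $\kappa$ of $f$ \cite{LST,WSC}.

In optimization, momentum reduces $\kappa$ to $\sqrt\kappa$. To obtain the same gain in sampling, Zuo, Osher and Li \cite{ZOL} considered
\begin{equation}\label{eq:sde}
dX_t=-\bQ\nabla H(X_t)\,dt+\sqrt{\bQ+\bQ^\top}\,dB_t,\qquad X=(x,p),\quad H(X)=f(x)+\tfrac12|p|^2 .
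\end{equation}
This equation preserves $\Pi\propto\exp(-H)$ for every constant matrix $\bQ$ with $\bQ+\bQ^\top\succeq0$. Their gradient-adjusted underdamped Langevin dynamics (GAUL) is the case
\begin{equation}\label{eq:gaul}
\bQ=\begin{pmatrix}a\bC&-\bC\\ I&\gamma I\end{pmatrix},\qquad a,\gamma>0,\quad \bC\succ0 .
\end{equation}
For $\bC=I$ it coincides with the Hessian-free high-resolution dynamics of \cite{LZT}. The main discrete-time result of \cite{ZOL} is that, on Gaussian targets, the Euler--Maruyama scheme for GAUL mixes in $\widetilde{\mathcal O}(\sqrt\kappa)$ steps towards a \emph{biased} distribution. The authors suggest three ways forward: add a Metropolis--Hastings test, choose a better matrix $\bQ$, and exploit the preconditioner $\bC$. We show how much these can achieve for the Euler scheme.

\begin{theorem}[Informal]\label{thm:informal}
Consider $f(x)=\frac12x^\top\Lambda x$ on $\R^d$ with $\kappa^{-1}I\preceq\Lambda\preceq I$.
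\begin{itemize}
\item[(1)] Let $d\ge150$. Fix any $\bQ$ in \eqref{eq:sde}, with $p$ of any dimension, and any sequence of step sizes. Suppose that every Euler step is followed by a Metropolis--Hastings test, with or without momentum flips. Then some target requires $\Omega(\kappa d^{1/3})$ steps from a warm start. MALA attains this order if $d$ is large and $\log\kappa\le d^{1/3}$.
\item[(2)] Take GAUL with $\bC=I$. Suppose that trajectories of a fixed length are started with fresh momentum and tested with the likelihood ratio of the whole path. Then $\Omega(\min\{\kappa,e^{cd}\})$ Euler steps are required, where $c>0$ is universal.
\item[(3)] Let $\kappa\ge8$ and $\varepsilon<1/100$, and use no test. Among all fixed matrices $\bQ$ and step sizes with total variation bias at most $\varepsilon$ on all targets, the best worst-case linear rate is $1-\Theta(\varepsilon/\sqrt{\kappa d})$. GAUL attains it.
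\item[(4)] If $\bC$ has condition number at least $2$, the linear rate of unadjusted GAUL is at best $1-\mathcal O(1/\hat\kappa)$, where $\hat\kappa$ is the ratio of the extreme eigenvalues of $\bC\Lambda$.
\end{itemize}
\end{theorem}

Part (1) is the main result. Its precise form is given by Theorem~\ref{thm:main}, Corollary~\ref{cor:mix} and Proposition~\ref{prop:mala}. The other parts are Theorems~\ref{thm:traj}, \ref{thm:unadjusted} and \ref{thm:precond}.

The difficulty in (1) is that the chain need not be reversible. For such chains, conductance and Dirichlet form arguments give only the square root of the reversible bound \cite{CLP,EL}, so they cannot exclude acceleration. Our proof makes the following picture rigorous. An Euler step that moves every coordinate with speed $v$ inflates every variance by $v^2$, whatever $\bQ$ is. This forces rejections at a rate of at least about $\min\{1,\sqrt d\,v^{3/2}\}$. A motion with speed $v$ that is reversed at this rate is diffusive, and its diffusion constant cannot exceed the order achieved by MALA.

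Section~\ref{sec:prelim} defines the schemes and discusses related work. Section~\ref{sec:analysis} contains the results, and Section~\ref{sec:concl} describes what they leave open. A Gaussian lemma and two proofs are placed in the appendices.

\section{Preliminaries}\label{sec:prelim}
Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

\subsection{Euler schemes and their Metropolis adjustments}
Let $X=(x,p)\in\R^d\times\R^{d'}$ with $d'\ge0$ arbitrary. We identify $y\in\R^d$ with $(y,0)$. A square matrix $K$ of size $d+d'$ is \emph{admissible} if $K+K^\top\succeq0$. The Euler step for \eqref{eq:sde} with step size $h$ depends only on $K=h\bQ$, and its kernel is
\begin{equation}\label{eq:euler}
q_K(X,\cdot)=\cN\big(X-K\nabla H(X),\,K+K^\top\big).
\end{equation}
To treat several kinds of adjustment at once, we add a sign $\sigma\in\{+,-\}$ to the state. Write $\omega=(X,\sigma)$, and let $\oPi$ be the product of $\Pi$ and the uniform distribution of $\sigma$.

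\begin{definition}[Adjusted Euler scheme]\label{def:scheme}
Let $K_{j,+}$ and $K_{j,-}$ be admissible matrices for $j\ge0$. Step $j$ has two stages.
\begin{itemize}
\item[(i)] Propose $\omega'=(X',-\sigma)$ with $X'\sim q_{K_{j,\sigma}}(X,\cdot)$. Move to $\omega'$ with probability $\alpha_j(\omega,\omega')$, and stay at $\omega$ otherwise. Here $\alpha_j$ is any function for which this stage satisfies detailed balance with respect to $\oPi$.
\item[(ii)] Apply any Markov kernel $O_j$ that preserves $\oPi$ and does not change $x$.
\end{itemize}
The functions $\alpha_j$ and the kernels $O_j$ may depend on the target in any way.
\end{definition}

Suppose that $\alpha_j$ is the Metropolis--Hastings rule and that $O_j$ changes the sign of $\sigma$. Then $\sigma$ is kept after an acceptance and reversed after a rejection. Three choices of $K_-$ give familiar algorithms.
\begin{itemize}
\item $K_-=K_+$ gives the ordinary Metropolis--Hastings algorithm. MALA is the case $d'=0$, $K_\pm=hI$.
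\item $K_-=K_+^\top$ gives the irreversible MALA of \cite{MFCW} with constant coefficients.
\item Let $F(x,p)=(x,-p)$ and $K_-=FK_+F$. Then $(x,\sigma p)$ is the chain that flips the momentum on rejection, as in \cite{Horowitz}. This follows from $q_{FKF}(X,X')=q_K(FX,FX')$.
\end{itemize}
Stage (ii) may also refresh the momentum or the sign, fully or partially.

\begin{remark}
The closest lower bounds are those for MALA and Metropolized Hamiltonian Monte Carlo in \cite{Chewi,LST,WSC}, which concern reversible chains. We borrow from \cite{LST,WSC} the use of one flat direction together with many stiff ones. Irreversible proposals inside a reversible test were studied in \cite{OPS}. That momentum flips cause random-walk behavior is a well-known heuristic \cite{Neal}. We do not know of an earlier lower bound linear in $\kappa$ for the non-reversible schemes of Definition~\ref{def:scheme}.
\end{remark}

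\begin{remark}
Bou-Rabee \cite{BR1} and Sharma \cite{Sharma} recently ruled out acceleration for unadjusted kinetic samplers with a heavy-ball drift. Their obstruction comes from non-quadratic potentials on which the drift fails to converge quickly. Ours occurs on Gaussians and is caused by the test. Square-root bounds are known for some Metropolized \emph{leapfrog} schemes \cite{AGS,BR2,BR3}. These lie outside Definition~\ref{def:scheme}, and they show that some restriction on the scheme is necessary.
\end{remark}

\subsection{Distances between Gaussian distributions}
Let $\Aff(P,\tilde P)=\int\sqrt{dP\,d\tilde P}$. It is multiplicative over products, and it bounds the total mass of $P\wedge\tilde P$ from above. Let $P=\cN(0,\Sigma)$ and $\tilde P=\cN(0,\tilde\Sigma)$ be nondegenerate, and let $\lambda_i$ be the eigenvalues of $\tilde\Sigma^{-1}\Sigma$. Then
\begin{equation}\label{eq:aff}
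\Aff(P,\tilde P)=\prod_i\cosh\big(\tfrac12\log\lambda_i\big)^{-1/2},\qquad
\KL(P\|\tilde P)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i).
\end{equation}
By \cite[Theorem 1.1]{DMR}, with $D=\big(\sum_i(\lambda_i-1)^2\big)^{1/2}$,
\begin{equation}\label{eq:dmr}
\tfrac1{100}\min\{1,D\}\le\TV(P,\tilde P)\le\tfrac32\min\{1,D\}.
\end{equation}

\section{Analysis on quadratic potential functions}\label{sec:analysis}

\subsection{Problem set-up}
Let $\cG_\kappa$ be the set of symmetric matrices $\Lambda$ with $\kappa^{-1}I\preceq\Lambda\preceq I$, and let $f(x)=\frac12x^\top\Lambda x$. Rescaling $x$ preserves admissibility and maps GAUL to GAUL with the same $\bC$. Hence the normalization of the largest curvature costs no generality.

Put $S=\mathrm{diag}(\Lambda,I)$ and $z=S^{1/2}X$. In these coordinates $\Pi$ is standard Gaussian, and \eqref{eq:euler} becomes
\begin{equation}\label{eq:white}
z'\sim\cN(Az,V),\qquad M=S^{1/2}KS^{1/2},\quad A=I-M,\quad V=M+M^\top .
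\end{equation}
The inflation of variance mentioned in the introduction is the identity
\begin{equation}\label{eq:inflate}
AA^\top+V=I+MM^\top .
\end{equation}

For a unit vector $e\in\R^d$, our hard target and its slow coordinate are
\[
\Lambda_e=I-(1-\kappa^{-1})ee^\top,\qquad u=e\cdot x .
\]
Thus $u\sim\cN(0,\kappa)$ under the target. We choose $e$ to be a direction that the scheme does not favor.

\begin{definition}\label{def:slow}
A unit vector $e\in\R^d$ is a \emph{slow direction} for $K$ if $|K^\top y|\ge|K^\top e|\,|y|$ for all $y$ in some subspace of $\R^d$ of dimension at least $d/3$.
\end{definition}

\begin{proposition}\label{prop:slow}
The matrices $K_{j,\pm}$ have a common slow direction in each of the following cases.
\begin{itemize}
\item[(a)] $K_{j,\pm}=h_j\bQ_\pm$, with arbitrary admissible $\bQ_\pm$ and arbitrary $h_j>0$.
\item[(b)] Each $K_{j,\pm}$ consists of blocks that are multiples of $I_d$.
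\item[(c)] $K_{j,+}$ is the GAUL matrix with a fixed $\bC$ and arbitrary $(a_j,\gamma_j,h_j)$, and $K_{j,-}$ is $K_{j,+}$, $K_{j,+}^\top$ or $FK_{j,+}F$.
\end{itemize}
\end{proposition}
\begin{proof}
For (a), order the eigenvectors of each form $y\mapsto|\bQ_\pm^\top y|^2$ on $\R^d$ by decreasing eigenvalue. Those with index at least $\lceil d/3\rceil$ span a subspace of dimension greater than $d/2$. Take $e$ in the intersection of the two subspaces. For each form, the first $\lceil d/3\rceil$ eigenvectors then span the subspace required in Definition~\ref{def:slow}.

In case (b), every form $|K^\top y|^2$ is a multiple of $|y|^2$, so any $e$ works. In case (c), every form is a nonnegative combination of $|\bC y|^2$ and $|y|^2$. Take an eigenvector for the smallest eigenvalue of $\bC$.
\end{proof}

\subsection{A diffusive bound for non-reversible Metropolis chains}
This subsection holds for any target and any proposal kernel $q$. Fix one step and drop its index. Let $\mu(d\omega,d\omega')=\oPi(d\omega)q(\omega,d\omega')$, and let $\mu^\top$ be $\mu$ with its arguments exchanged. Let $\exp(\ell)$ be the density with respect to $\mu$ of the absolutely continuous part of $\mu^\top$. The measure $\mu_\wedge=\mu\wedge\mu^\top=\min\{1,e^\ell\}\mu$ is symmetric, and $\ell$ is antisymmetric $\mu_\wedge$-almost everywhere. Detailed balance says that $\alpha\mu$ is symmetric, so $\alpha\mu\le\mu_\wedge$.

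Define the rejection probability, a two-sided version of it, and their maximum:
\[
r(\omega)=\int(1-\alpha)\,q(\omega,d\omega'),\qquad
\bar r(\omega)=\int\big(1-e^{-|\ell|}\big)\,q(\omega,d\omega'),\qquad w=\max\{r,\bar r\}.
\]
The function $r$ can be tiny where $\ell$ tends to be positive. The function $\bar r$ does not see the sign of $\ell$, so it can be bounded below by anti-concentration.

Let $R$ be the kernel of stage (i). It is a self-adjoint contraction on $L^2(\oPi)$. For a square-integrable function $u$ of $x$, write $u'=u(\omega')$ and set, with $0/0=0$,
\begin{equation}\label{eq:B}
\beta=Ru-u,\qquad B=\int(u'-u)^2\alpha\,d\mu+5\int\frac{\beta^2}{w}\,d\oPi .
\end{equation}

\begin{theorem}[Diffusive bound]\label{thm:diff}
Start the chain from $\oPi$. Let $u_n$ be the value of $u$ after $n$ steps, and let $B_j$ be the quantity \eqref{eq:B} for step $j$. Then
\[
\E(u_n-u_0)^2\le\sum_{j<n}B_j .
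\]
\end{theorem}
\begin{proof}
Write $\cE_\pm(\psi)=\la\psi,(I\pm R)\psi\ra$. We first show that
\begin{equation}\label{eq:coercive}
\int\psi^2w\,d\oPi\le\tfrac52\,\cE_+(\psi)\qquad\text{for all }\psi\in L^2(\oPi).
\end{equation}
We have
\[
\cE_+(\psi)=2\|\psi\|^2-\tfrac12\int(\psi-\psi')^2\alpha\,d\mu
=\tfrac12\int(\psi+\psi')^2\alpha\,d\mu+2\int\psi^2r\,d\oPi .
\]
The last expression gives $\int\psi^2r\,d\oPi\le\frac12\cE_+(\psi)$. The middle one decreases when $\alpha\mu$ is replaced by $\mu_\wedge$. Therefore $\cE_+(\psi)\ge\frac12I_1+2I_2$, where
\[
I_1=\int(\psi+\psi')^2\,d\mu_\wedge,\qquad I_2=\int_{\ell<0}\psi^2(1-e^\ell)\,d\mu .
\]
On $\{\ell>0\}$ we have $\mu=\mu_\wedge$. There we use $\psi^2\le2(\psi+\psi')^2+2\psi'^2$ and then exchange $\omega$ and $\omega'$. This gives
\[
\int\psi^2\bar r\,d\oPi=I_2+\int_{\ell>0}\psi^2(1-e^{-\ell})\,d\mu_\wedge\le I_2+I_1+2I_2\le2\cE_+(\psi).
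\]
Since $w\le r+\bar r$, inequality \eqref{eq:coercive} follows.

Next, for $\phi\in L^2(\oPi)$ put $\psi_\pm=\phi\pm R\phi$. Then
\[
\la u,R\phi-\phi\ra=\tfrac12\la\beta,\psi_-\ra+\tfrac12\la\beta,\psi_+\ra,\qquad
\cE_+(\psi_-)+\cE_-(\psi_+)=2\big(\|\phi\|^2-\|R\phi\|^2\big).
\]
The Cauchy--Schwarz inequality and \eqref{eq:coercive} give
\[
\la\beta,\psi_-\ra^2\le\tfrac52\,\cE_+(\psi_-)\int\frac{\beta^2}w\,d\oPi,\qquad
\la\beta,\psi_+\ra^2\le\cE_-(u)\,\cE_-(\psi_+).
\]
The first term of $B$ equals $2\cE_-(u)$. One more application of Cauchy--Schwarz therefore yields
\begin{equation}\label{eq:onestep}
\la u,R\phi-\phi\ra^2\le\tfrac14B\,\big(\|\phi\|^2-\|R\phi\|^2\big).
\end{equation}

Finally, let $\phi_0=u$ and $\phi_{j+1}=O_j^*R_j\phi_j$, so that $\la u,\phi_n\ra=\E[u_0u_n]$. Since $O_ju=u$ and $O_j$ is a contraction, we have $\la u,\phi_{j+1}\ra=\la u,R_j\phi_j\ra$ and $\|\phi_{j+1}\|\le\|R_j\phi_j\|$. Put $D=\la u,u-\phi_n\ra=\frac12\E(u_n-u_0)^2$. Summing the increments with \eqref{eq:onestep} and Cauchy--Schwarz gives
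\[
D^2\le\tfrac14\Big(\sum_{j<n}B_j\Big)\big(\|u\|^2-\|\phi_n\|^2\big).
\]
The last factor equals $2D-\|u-\phi_n\|^2\le2D$. Hence $2D\le\sum_{j<n}B_j$.
\end{proof}

\begin{remark}
Factoring a skew-reversible kernel into a reversible kernel and an involution is standard; see \cite{AL}. The second term of $B$ plays the role of the $H_{-1}$ norm of Kipnis and Varadhan \cite{KV}, with $I+R$ in place of $I-R$.
\end{remark}

\subsection{Adjusting every step}

\begin{theorem}[Main theorem]\label{thm:main}
Let $d\ge150$ and $\kappa\ge1$. Consider an adjusted Euler scheme whose matrices have a common slow direction $e$, for instance any scheme in Proposition~\ref{prop:slow}. On the target $\Lambda_e$, the chain started from $\oPi$ satisfies
\[
\E(u_n-u_0)^2\le C\,n\,d^{-1/3}\qquad\text{for all }n\ge0 .
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:diff}, it suffices to show that $B_j\le Cd^{-1/3}$. We bound \eqref{eq:B} conditionally on $\sigma$. Put $K=K_{j,\sigma}$ and $\theta=|K^\top e|^2$.

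The proposed increment is $u'-u=b+\zeta$, where $b=-(S^{1/2}K^\top e)\cdot z$ and the noise $\zeta$ is independent of $z$. Both are centered Gaussians. Since $S\preceq I$,
\[
\Var\,b\le\theta,\qquad\Var\,\zeta=2e^\top Ke\le2\sqrt\theta .
\]
If $\theta=0$ the contribution to $B_j$ vanishes, so assume $\theta>0$.

Let $\bar\alpha=\E(1-r)$ be the mean acceptance probability. By Cauchy--Schwarz,
\[
\E[(u'-u)^2\alpha]\le\sqrt3\,(\theta+2\sqrt\theta)\,\bar\alpha^{1/2}.
\]
Moreover $\beta=b(1-r)+\E[\zeta\alpha\mid z]$, and
\[
\E[\zeta\alpha\mid z]^2\le\Var\,\zeta\cdot\Var(\alpha\mid z)\le2\sqrt\theta\,r(1-r).
\]
Hence $\beta^2/w\le2b^2(1-r)/\bar r+4\sqrt\theta\,(1-r)$. H\"older's inequality with exponents $4,4,2$ now shows that the contribution to $B_j$ is at most
\begin{equation}\label{eq:Bbound}
C\Big(\sqrt\theta+\theta\,\|1/\bar r\|_{L^4}\Big)\bar\alpha^{1/2}.
\end{equation}

Take the subspace in Definition~\ref{def:slow} and impose $y\perp e$ and $y\perp Ke$. The resulting subspace has dimension at least $2k$, where $k=\lfloor d/6\rfloor-1\ge24$. For $y$ in it, both $y$ and $K^\top y$ are orthogonal to $e$, and so are fixed by $S^{1/2}$. Therefore $M^\top y=K^\top y$ and $|M^\top y|^2\ge\theta|y|^2$. Lemma~\ref{lem:gauss} applies. With $\tau=\sqrt k\min\{\theta,1\}^{3/4}$, it gives
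\[
\|1/\bar r\|_{L^4}\le C(1+\tau^{-1}),\qquad\bar\alpha\le e^{-c\tau^2},\qquad
\bar\alpha\le(1+\theta)^{-k/12}\ \text{ if }\theta\ge1 .
\]
If $\theta\le1$, then $\sqrt\theta=k^{-1/3}\tau^{2/3}$, and \eqref{eq:Bbound} is at most
\[
C\Big(k^{-1/3}\tau^{2/3}+k^{-2/3}\big(\tau^{4/3}+\tau^{1/3}\big)\Big)e^{-c\tau^2}\le Ck^{-1/3}.
\]
If $\theta>1$, it is at most $C(1+\theta)^{1-k/24}\le C2^{-k/24}$. Both bounds are at most $Cd^{-1/3}$.
\end{proof}

Let $\oPi_+$ be $\oPi$ conditioned on $\{u>0\}$. Its density with respect to $\oPi$ is at most $2$, so it is a warm start.

\begin{corollary}[Mixing time]\label{cor:mix}
In the setting of Theorem~\ref{thm:main}, let $n\le c\kappa d^{1/3}$.
\begin{itemize}
\item[(a)] If the chain starts from $\oPi_+$, then $\TV(\mathrm{Law}(x_n),\pi)>1/4$.
\item[(b)] If $\kappa\ge400$, there is $y\in\R$ with $|y|\le2\sqrt\kappa$, possibly depending on $n$, such that $\TV(\mathrm{Law}(x_n),\pi)>1/2$ when $X_0\sim\cN(ye,I)$ and $\sigma_0$ is independent and uniform.
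\end{itemize}
\end{corollary}
\begin{proof}
Choose $c$ so that $\E(u_n-u_0)^2\le\kappa/800$ for the stationary chain. Starting from $\oPi_+$, the probability of $\{u_n\le0\}$ is at most
\[
2\,\mathbb P\big(0<u_0<\sqrt\kappa/4\big)+2\,\mathbb P\big(|u_n-u_0|\ge\sqrt\kappa/4\big)\le0.2+0.04,
\]
where $\mathbb P$ refers to the stationary chain. The target gives this event probability $1/2$, which proves (a).

For (b), note that $\oPi$ is the mixture of the stated initial laws over $y\sim\cN(0,\kappa-1)$. In this mixture $\E(u_n-y)^2\le\kappa/400+2\le\kappa/100$. The event $|y|\le2\sqrt\kappa$ has probability greater than $1/2$, so some such $y$ satisfies $\E[(u_n-y)^2\mid y]\le\kappa/50$. The event $|u_n-y|\le\sqrt\kappa/2$ then has probability at least $0.92$, while the target gives it probability at most $0.4$.
\end{proof}

After a translation of the target, the start in (b) is the initial distribution $\cN(0,I)$ used in \cite{ZOL}. The order in (a) cannot be improved, by the following application of the standard conductance method.

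\begin{proposition}\label{prop:mala}
There are universal constants $c_0,d_0>0$ with the following property. Let $d\ge d_0$, $\log\kappa\le d^{1/3}$ and $\Lambda\in\cG_\kappa$. Then $\frac12$-lazy MALA with $h=c_0d^{-1/3}$ is within total variation $1/4$ of $\pi$ after $C\kappa d^{1/3}$ steps, from any initial law with density at most $2$ with respect to $\pi$.
\end{proposition}
The proof is in Appendix~\ref{app:proofs}. Lazy MALA satisfies Definition~\ref{def:scheme}, because halving $\alpha$ preserves detailed balance.

\subsection{Adjusting whole trajectories}
One can avoid momentum flips by testing only at the end of a long trajectory, as in \cite{RDV}. For GAUL with $\bC=I$ and $K=h\bQ$, one iteration of this method draws $p\sim\cN(0,I)$ and takes $N$ Euler steps $X^0=(x,p),X^1,\dots,X^N$. It accepts the final position with probability
\begin{equation}\label{eq:path}
\min\Bigg\{1,\ \frac{\Pi(X^N)\prod_{j<N}q_{K^\top}(X^{j+1},X^j)}{\Pi(X^0)\prod_{j<N}q_K(X^j,X^{j+1})}\Bigg\}.
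\end{equation}
Here $K^\top=FKF$. Reversing the path and its momenta therefore exchanges the numerator and the denominator, so the chain of positions is $\pi$-reversible.

\begin{theorem}\label{thm:traj}
Let $d\ge2$, $a,\gamma,h>0$ and $N\ge1$. For any unit vector $e$, this chain on the target $\Lambda_e$, started from $\pi$, satisfies
\[
\E(u_n-u_0)^2\le Cn\big(N+\kappa e^{-cd}\big)
\]
after $n$ iterations. Started from $\pi(\,\cdot\mid u>0)$, it needs $nN\ge c\min\{\kappa,e^{cd}\}$ Euler steps to come within total variation $1/4$ of $\pi$.
\end{theorem}
The proof is in Appendix~\ref{app:proofs}. In particular, this method is not accelerated once $d\ge C\log\kappa$.

\subsection{Reducing the bias without adjustment}
Now run \eqref{eq:euler} with a fixed admissible $K$ and no test. We measure its speed by the linear rate
\[
\varrho_\Lambda=\sup_{X_0}\limsup_{n\to\infty}|\E x_n|^{1/n},\qquad
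\varrho(K)=\sup_{\Lambda\in\cG_\kappa}\varrho_\Lambda ,
\]
where $X_0$ ranges over deterministic initial states. The rate $\varrho_\Lambda$ is at most the spectral radius of $A$, and it ignores modes that do not affect $x$. If $\varrho_\Lambda<1$, the law of $x_n$ converges to a centered Gaussian $\tilde\pi_\Lambda$. Call $K$ \emph{$\varepsilon$-accurate} if, for every $\Lambda\in\cG_\kappa$, we have $\varrho_\Lambda<1$ and $\TV(\tilde\pi_\Lambda,\cN(0,\Lambda^{-1}))\le\varepsilon$.

\begin{theorem}\label{thm:unadjusted}
Let $\kappa\ge8$ and $0<\varepsilon<1/100$. Every $\varepsilon$-accurate admissible $K$, with any $d'$, satisfies
\[
1-\varrho(K)\le\frac{600\,\varepsilon}{\sqrt{\kappa d}} .
\]
Conversely, GAUL with $\bC=I$, $a=1$, $\gamma=\kappa^{-1/2}$ and $h=\varepsilon/(12\sqrt d)$ is $\varepsilon$-accurate, and it has $1-\varrho(K)\ge\varepsilon/(24\sqrt{\kappa d})$.
\end{theorem}
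\begin{proof}
\emph{The general bound.} We may assume $\varrho(K)<1$. Fix $\varrho\in(\varrho(K),1)$. For $\Lambda=I$ we have $A=I-K$. By \eqref{eq:inflate}, the covariance of $\tilde\pi_I$ is $I+\Delta$, where
\begin{equation}\label{eq:bias}
y^\top\Delta y=\sum_{n\ge0}\big|K^\top(A^\top)^ny\big|^2,\qquad y\in\R^d .
\end{equation}
By \eqref{eq:dmr}, $\|\Delta\|_{\mathrm F}\le100\varepsilon$. Hence some unit vector $e$ has $e^\top\Delta e\le b:=100\varepsilon/\sqrt d$.

For $s\in[\kappa^{-1},1]$, the target $I-(1-s)ee^\top$ has iteration matrix $A_s=A+(1-s)Kee^\top$ in the original coordinates. The function
\[
G_s(\lambda)=\sum_{n\ge0}e^\top A_s^nKe\,\lambda^{-n-1}
\]
is analytic for $|\lambda|>\varrho$, since its coefficients are $e\cdot\E x_n$ for $X_0=Ke$. Write $G=G_1$. We need three facts about $G$.
\begin{itemize}
\item The resolvent identity gives $G_s\,(1-(1-s)G)=G$, so $(1-s)G\ne1$. Thus $1-(1-\kappa^{-1})G$ omits $(-\infty,0]$ on $\{|\lambda|>\varrho\}$.
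\item The series at $\lambda=1$ telescopes, because $K=I-A$. Thus $G(1)=1$.
\item By \eqref{eq:bias}, the squares of the coefficients of $G$ sum to at most $b$. At $\lambda_*=1+2b$ this gives $|G(\lambda_*)|\le\sqrt{b/(\lambda_*^2-1)}\le1/2$.
\end{itemize}
It follows that $W(\xi)=\mathrm{Re}\sqrt{1-(1-\kappa^{-1})G(\varrho/\xi)}$ is positive and harmonic on the unit disk. It satisfies $W(\varrho)=\kappa^{-1/2}$ and $W(\varrho/\lambda_*)\ge2^{-1/2}$. Harnack's inequality between these two real points gives
\[
\sqrt{\kappa/2}\le\frac{(1+\varrho)(\lambda_*-\varrho)}{(1-\varrho)(\lambda_*+\varrho)}\le1+\frac{2b}{1-\varrho}.
\]
Since $\kappa\ge8$, we get $1-\varrho\le4\sqrt2\,b/\sqrt\kappa$. Letting $\varrho\downarrow\varrho(K)$ proves the bound.

\emph{The bound for GAUL.} An eigenvalue $s$ of $\Lambda$ gives the block
\[
M=h\begin{pmatrix}s&-\sqrt s\\ \sqrt s&\gamma\end{pmatrix},\qquad
\mathsf t=\mathrm{tr}\,M=h(s+\gamma),\qquad\mathsf d=\det M=h^2s(1+\gamma).
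\]
Note that $\mathsf t-\mathsf d\ge h\gamma+hs/2$. A non-real eigenvalue $\lambda$ of $M$ has $|1-\lambda|^2=1-\mathsf t+\mathsf d\le1-h\gamma$. Real eigenvalues lie in $[\mathsf d/\mathsf t,\mathsf t]\subset[h\gamma/2,1]$, because $s\ge\gamma^2$. Hence $\varrho(K)\le1-h\gamma/2$, as claimed.

Put $v_n=(I-M^\top)^n(1,0)^\top$ and $y_n=v_n-v_{n+1}$. As in \eqref{eq:bias}, the relative error of the stationary variance is $\sum_n|y_n|^2$. The Cayley--Hamilton theorem gives $(\mathsf t-\mathsf d)y_n=y_n-y_{n+1}+\mathsf d\,v_{n+1}$. Take the inner product with $y_n+y_{n+1}=v_n-v_{n+2}$ and sum over $n$:
\[
(\mathsf t-\mathsf d)\sum_ny_n\cdot(y_n+y_{n+1})=|y_0|^2+\mathsf d\,v_0\cdot v_1\le4h^2s .
\]
Since $\|M\|\le1$, we have $y_n\cdot y_{n+1}\ge0$. Thus $\sum_n|y_n|^2\le8h$, and \eqref{eq:dmr} bounds the bias by $12h\sqrt d=\varepsilon$.
\end{proof}

\begin{remark}
Treating the curvature as an uncertain gain and mapping a slit plane conformally is Tannenbaum's gain-margin method. It was applied to first-order optimization in \cite{UPS}. A related trade-off between rate and noise amplification for two-step methods appears in \cite{MRJ}. The additional ingredient here is \eqref{eq:bias}, which bounds the transfer function by the Euler bias for any number of momenta.
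\end{remark}

\subsection{The preconditioner}
It is remarked in \cite{ZOL} that their bound becomes $\widetilde{\mathcal O}(\sqrt{\hat\kappa})$ with a preconditioner, provided that the diffusion matrix stays positive semidefinite. The next result shows that such a rate is possible only when $\bC$ has condition number $1+\mathcal O(\hat\kappa^{-1/4})$ as $\hat\kappa\to\infty$.

\begin{theorem}\label{thm:precond}
Let the matrix \eqref{eq:gaul} be admissible, and let $\bC$ have condition number $\chi>1$. Let $\Lambda\succ0$, and let $\hat\kappa=\hat s_1/\hat s_d$ be the ratio of the largest to the smallest eigenvalue of $\bC\Lambda$. For every $h>0$, the unadjusted scheme satisfies
\[
1-\varrho_\Lambda\le\frac8{\hat\kappa}\bigg(\frac{\sqrt\chi+1}{\sqrt\chi-1}\bigg)^2 .
\]
\end{theorem}
\begin{proof}
Admissibility gives $4a\gamma t\ge(1-t)^2$ for every eigenvalue $t$ of $\bC$. For $t\ne1$ this reads $1+1/(a\gamma)\le(1+t)^2/(1-t)^2$. Some eigenvalue has $\max\{t,1/t\}\ge\sqrt\chi$, so $1+1/(a\gamma)\le(\sqrt\chi+1)^2/(\sqrt\chi-1)^2$.

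If $\bC\Lambda v=\hat sv$, then $h\bQ S$ preserves the span of $(v,0)$ and $(0,\Lambda v)$. On this plane it has trace $\mathsf t=h(a\hat s+\gamma)$ and determinant $\mathsf d=h^2\hat s(1+a\gamma)$. Its eigenvectors there have a nonzero $x$-component, so $\varrho_\Lambda\ge|1-\lambda|$ for each eigenvalue $\lambda$.

We may assume $\varrho_\Lambda<1$. Then $\mathsf t<4$ for $\hat s=\hat s_1$, so $ha\hat s_1<4$. For $\hat s=\hat s_d$, the eigenvalue of smaller modulus satisfies $|\lambda|\le2\mathsf d/\mathsf t\le2ha\hat s_d\,(1+1/(a\gamma))$. The claim follows from $1-\varrho_\Lambda\le|\lambda|$.
\end{proof}

\begin{remark}
This obstruction comes from the placement of $\bC$ in \eqref{eq:gaul}. If the off-diagonal blocks are replaced by $-\bC^{1/2}$ and $\bC^{1/2}$, the matrix is always admissible. The result is unpreconditioned GAUL in the variable $\bC^{-1/2}x$.
\end{remark}

\section{Conclusions}\label{sec:concl}
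We studied the cost of passing from the biased limit of \cite{ZOL} to the true Gaussian target. Without a test, GAUL has the best order of linear rate among all Euler schemes for \eqref{eq:sde} with fixed parameters. Its relaxation time at bias $\varepsilon$ is of order $\sqrt{\kappa d}/\varepsilon$. With a test after each step, no matrix $\bQ$ chosen before the target improves on the order $\kappa d^{1/3}$ in dimension $d\ge150$.

Our results do not cover splitting schemes, state-dependent or learned matrices, delayed rejection, or the persistent acceptance variable used in \cite{BR2}. Theorem~\ref{thm:diff} holds for arbitrary proposals and may be useful for some of these. We have also not determined the dimension dependence in Theorem~\ref{thm:traj}, nor extended that theorem to general $\bQ$.

\begin{appendices}

\section{A Gaussian lemma}
We work in the coordinates \eqref{eq:white} and condition on $\sigma$. Let $M$ correspond to $K_\sigma$, and let $M'$ correspond to $K_{-\sigma}$. No relation between $M$ and $M'$ is assumed.

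\begin{lemma}\label{lem:gauss}
Let $k\ge24$ and $\theta>0$. Suppose that $|M^\top y|^2\ge\theta|y|^2$ on a subspace of dimension $2k$. Put $\tau=\sqrt k\min\{\theta,1\}^{3/4}$. Then
\[
\|1/\bar r\|_{L^4}\le C(1+\tau^{-1}),\qquad\bar\alpha\le e^{-c\tau^2}.
\]
If $\theta\ge1$, then also $\bar\alpha\le(1+\theta)^{-k/12}$.
\end{lemma}
\begin{proof}
\textbf{Step 1: the two conditional laws.} Under $\mu$, we have $z\sim\cN(0,I)$, and $z'$ has conditional law $P_z=\cN(Az,V)$. Under $\mu^\top$, we have $z'\sim\cN(0,I)$, and $z$ has covariance $\Sigma=I+M'M'^\top$ by \eqref{eq:inflate}. Write $\tilde P_z=\cN(\tilde Az,\tilde V)$ for the conditional law of $z'$ given $z$ under $\mu^\top$. Then $\tilde A\Sigma\tilde A^\top+\tilde V=I$. Since $\Sigma\succeq I$,
\begin{equation}\label{eq:compare}
\tilde A\tilde A^\top+\tilde V\preceq I,\qquad\text{whereas}\qquad AA^\top+V=I+MM^\top .
\end{equation}

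If $P_z$ and $\tilde P_z$ are mutually singular for almost every $z$, then $\bar\alpha=0$ and $\bar r=1$, and we are done. Otherwise $V$ and $\tilde V$ have the same range, and this range contains that of $A-\tilde A$. We take inverses and eigenvalues on this common range. Then $e^\ell=\rho(z)\,(d\tilde P_z/dP_z)(z')$, where $\rho$ is the density of $\cN(0,\Sigma)$ with respect to $\cN(0,I)$.

Let $U=V+\tilde V$, and let $\nu_i\in(-1,1)$ be the eigenvalues of $U^{-1/2}(V-\tilde V)U^{-1/2}$. Define
\[
\Xi=U^{-1/2}(A-\tilde A),\qquad T(z)=|\Xi z|^2+\sum_i\nu_i^2 .
\]
After an affine change of coordinates, $P_z$ and $\tilde P_z$ are product measures with variances $(1+\nu_i)/2$ and $(1-\nu_i)/2$. Their means differ by a vector $m$ with $|m|=|\Xi z|$. One-dimensional Gaussian integrals give
\begin{align}
-\log\Aff(P_z,\tilde P_z)&=\tfrac14|m|^2-\tfrac14\sum_i\log(1-\nu_i^2)\ge\tfrac14T(z),\label{eq:condaff}\\
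\Var(\ell\mid z)&=\sum_i\frac{2(1+\nu_i)m_i^2+2\nu_i^2}{(1-\nu_i)^2}\ge\tfrac18\min\{1,T(z)\}.\label{eq:condvar}
\end{align}
For the last inequality, the sum is at least $T(z)/4$ if all $\nu_i\ge-1/2$, and at least $1/8$ otherwise.

\textbf{Step 2: the laws differ in many directions.} Put $\eta=\min\{\theta,1\}^{3/4}/12$. We claim that at least $k$ of the numbers $|\nu_i|$ exceed $\eta$, or at least $k$ singular values of $\Xi$ do.

Suppose not. Require $U^{1/2}y$ to be orthogonal to the exceptional eigenvectors and left singular vectors. These are at most $2k-2$ linear conditions, so they hold for some unit vector $y$ in the given subspace. Set
\[
t=|M^\top y|^2\ge\theta,\qquad v=y^\top Uy,\qquad g=|(A-\tilde A)^\top y| .
\]
Then $|y^\top(V-\tilde V)y|\le\eta v$ and $g\le\eta\sqrt v$. Also $y^\top Vy\le2\sqrt t$. From $U=2V-(V-\tilde V)$ we get $v\le4\sqrt t+\eta v$, so $v\le5\sqrt t$.

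By \eqref{eq:compare}, we have $|\tilde A^\top y|\le1$ and
\[
t\le|A^\top y|^2-|\tilde A^\top y|^2+y^\top(V-\tilde V)y\le2g+g^2+\eta v .
\]
Since $12\eta\le\min\{t^{3/4},t^{1/2},t^{1/4}\}$, the right side is at most $\big(\frac{2\sqrt5}{12}+\frac5{144}+\frac5{12}\big)t<t$. This contradiction proves the claim. Consequently $T(z)\ge\eta^2Y$, where either $Y=k$ or $Y$ has the $\chi_k^2$ distribution.

\textbf{Step 3: the bound on $\bar r$.} Given $z$, the variable $\ell$ is a polynomial of degree at most two in a Gaussian vector. Hypercontractivity \cite[Chapter 5]{Janson} gives $\E[\ell^4\mid z]\le81\,\E[\ell^2\mid z]^2$. By the Paley--Zygmund inequality, the event $\ell^2\ge\frac14\E[\ell^2\mid z]$ has conditional probability at least $1/144$. Together with \eqref{eq:condvar}, this gives
\[
\bar r(z)\ge c\min\big\{1,\sqrt{T(z)}\big\}.
\]
In both cases of Step 2 we have $\E Y^{-2}\le1/((k-2)(k-4))$. The bound on $\|1/\bar r\|_{L^4}$ follows.

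\textbf{Step 4: the bounds on $\bar\alpha$.} Use $\alpha\le e^{\ell/2}$, then \eqref{eq:condaff}, then Cauchy--Schwarz with $\E\rho=1$:
\[
\bar\alpha\le\E\big[\rho^{1/2}e^{-T/4}\big]\le\big(\E e^{-\eta^2Y/2}\big)^{1/2}\le(1+\eta^2)^{-k/4}\le e^{-c\tau^2}.
\]
Finally, $\bar\alpha$ is at most the affinity of the two marginal laws of $z'$, which are $\cN(0,I+MM^\top)$ and $\cN(0,I)$. At least $2k$ eigenvalues of $MM^\top$ are at least $\theta$. By \eqref{eq:aff}, $\bar\alpha\le\cosh(\frac12\log(1+\theta))^{-k}$. For $\theta\ge1$ this is at most $(1+\theta)^{-k/12}$, because $\log\cosh$ is convex and $\cosh(\frac12\log2)=3/\sqrt8>2^{1/12}$.
\end{proof}

\section{Postponed proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:mala}]
In the coordinates \eqref{eq:white}, we have $M=h\Lambda$ and $z'=(I-M)z+\sqrt{2M}\,\xi$ with $\xi$ standard Gaussian. A direct computation gives
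\[
4\ell=z^\top Mz-z'^\top Mz'=z^\top(2M^2-M^3)z-2\sqrt2\,z^\top(I-M)M^{3/2}\xi-2\xi^\top M^2\xi .
\]
Let $\Omega$ be the set where $|z|^2\le5d$ and $|z^\top\Lambda^2z-\mathrm{tr}\,\Lambda^2|\le4d^{2/3}$. For $0\preceq J\preceq I$, each tail of $z^\top Jz-\mathrm{tr}\,J$ beyond $2\sqrt{dt}+2t$ has probability at most $e^{-t}$ \cite[Lemma 1]{LM}. Hence $\pi(\Omega^c)\le3\exp(-d^{1/3})$. On $\Omega$, the rejection probability of the non-lazy kernel $R$ is at most
\[
\E\big[|\ell|\,\big|\,z\big]\le C\big(h^2d^{2/3}+h^3d+h^{3/2}\sqrt d\big)\le\tfrac18,
\]
provided that $c_0$ is small.

Let $E\subset\R^d$ satisfy $1/16<\pi(E)\le1/2$. Define
\[
E_1=\{x\in E\cap\Omega:R(x,E^c)<\tfrac14\},\qquad E_2=\{x\in E^c\cap\Omega:R(x,E)<\tfrac14\},
\]
and let $E_3$ be the complement of their union. For $x\in E_1$ and $y\in E_2$, Pinsker's inequality for the proposals gives
\[
\tfrac12<\TV\big(R(x,\cdot),R(y,\cdot)\big)\le\tfrac14+|x-y|/\sqrt{8h}.
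\]
So $\mathrm{dist}(E_1,E_2)\ge\sqrt{h/2}$. The isoperimetric inequality \cite[Theorem 4.4]{CV} states that
\[
\pi(E_3)\ge(\log2)\,\kappa^{-1/2}\,\mathrm{dist}(E_1,E_2)\,\pi(E_1)\pi(E_2).
\]
If $\pi(E_3)\le1/32$, then $\pi(E_1),\pi(E_2)\ge1/32$. In all cases, therefore, $\pi(E_3)\ge c\sqrt{h/\kappa}$. For large $d$ this exceeds $2\pi(\Omega^c)$, since $\log\kappa\le d^{1/3}$. By reversibility,
\[
\int_ER(x,E^c)\,d\pi\ge\tfrac18\pi(E_3\cap\Omega)\ge c\sqrt{h/\kappa}.
\]
Thus the $s$-conductance of the lazy chain at $s=1/16$ satisfies $\Phi_s\ge c\sqrt{h/\kappa}$. By \cite{LS}, a lazy reversible chain with initial density at most $2$ is within total variation $s+(1-\Phi_s^2/2)^n$ of $\pi$ after $n$ steps. This finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traj}]
We have $1-\lambda^n\le n(1-\lambda)$ on $[-1,1]$. Since the chain is reversible, the spectral theorem reduces the displacement bound to the case $n=1$. The mixing bound then follows as in Corollary~\ref{cor:mix}(a).

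Consider one coordinate of curvature $1$ together with its momentum. Let $P$ and $\tilde P$ be the laws of its path $(z^0,\dots,z^N)$ given by the denominator and the numerator of \eqref{eq:path}. The mean acceptance probability satisfies $\bar\alpha\le\Aff(P,\tilde P)^{d-1}$. Let $\epsilon_0$ be a small universal constant.

\textbf{Case 1: $\KL(P\|\tilde P)>\epsilon_0$.} By \eqref{eq:aff}, $-\log\Aff\ge c\min\{1,\KL\}$, so $\bar\alpha\le e^{-cd}$. Both $u_0$ and $u_1$ have law $\cN(0,\kappa)$. Cauchy--Schwarz gives $\E(u_1-u_0)^2\le C\kappa\bar\alpha^{1/2}$, as required.

\textbf{Case 2: $\KL(P\|\tilde P)\le\epsilon_0$.} Put $\delta_1=ah$ and $\delta_2=\gamma h$, so that
\[
A=\begin{pmatrix}1-\delta_1&h\\-h&1-\delta_2\end{pmatrix},\qquad V=\mathrm{diag}(2\delta_1,2\delta_2).
\]
Let $\Sigma_j$ be the covariance of $z^j$ under $P$. By \eqref{eq:inflate}, $\Sigma_j=I+\sum_{i<j}A^iMM^\top(A^\top)^i$, which increases with $j$. Under $\tilde P$, the endpoint $z^N$ is standard Gaussian. For small $\epsilon_0$, data processing therefore gives $\Sigma_j\preceq(1+10^{-4})I$ for all $j\le N$. Taking $j=1$ shows that $\delta_1,\delta_2,h\le1/100$.

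We claim that
\begin{equation}\label{eq:claim}
h^2\min\{N,1/\delta_2\}\le4 .
\end{equation}
Suppose instead that $h^2N>4$ and $\delta_2<h^2/4$. If $\delta_1\le h^2/2$, then $\det A\ge1+h^2/4$. This gives $\det\Sigma_N\ge(\det A)^{2N}>3$, which is impossible. So $\delta_1>h^2/2>2\delta_2$.

Under $\tilde P$, the vectors $z^j-A^\top z^{j+1}$ for $j<N$ are independent with law $\cN(0,V)$. Under $P$, the $j$th vector has covariance $A^\top VA+J\Sigma_jJ$, where $J=I-A^\top A$. The off-diagonal entry of $A^\top VA$ is
\[
2h(\delta_1-\delta_2)(1-\delta_1-\delta_2)\ge0.98\,h\delta_1 .
\]
Also $|J_{11}|\le2\delta_1$, $|J_{12}|\le h\delta_1$ and $|J_{22}|\le h^2$. The columns of $J$ thus have norms at most $3\delta_1$ and $h/50$, so $|(J\Sigma_jJ)_{12}|\le0.07\,h\delta_1$. After normalization by $V^{-1/2}$, the covariance has an off-diagonal entry whose square is at least
\[
\frac{(h\delta_1/2)^2}{4\delta_1\delta_2}>\frac{\delta_1}4>\frac{h^2}8>\frac1{2N}.
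\]
By \eqref{eq:aff}, each of the $N$ vectors has relative entropy at least $c/N$ with respect to $\cN(0,V)$. Relative entropy with respect to a product measure is superadditive, so $\KL(P\|\tilde P)\ge c$. For small $\epsilon_0$ this is a contradiction, which proves \eqref{eq:claim}.

It remains to bound the proposed path $u^0,\dots,u^N$ of the slow coordinate. If $N>\kappa$, we simply use $\E(u_1-u_0)^2\le4\kappa\le4N$. So let $N\le\kappa$. Solving the momentum recursion gives
\[
u^j-u^0=Z_j-\kappa^{-1}\sum_{i<j}g_{ij}u^i,\qquad 0\le g_{ij}\le\delta_1+h^2\min\{N,1/\delta_2\}\le5,
\]
where $Z_j$ is the displacement when the force is set to zero. The force-free momenta at times $i$ and $j$ have covariance at most $2(1-\delta_2)^{|i-j|}$. By \eqref{eq:claim},
\[
\E Z_j^2\le2\delta_1N+4h^2N\min\{N,1/\delta_2\}\le17N .
\]
The discrete Gr\"onwall inequality gives $\|u^j\|_{L^2}\le C\sqrt\kappa$ for $j\le N$. Therefore
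\[
\|u^N-u^0\|_{L^2}\le\sqrt{17N}+CN/\sqrt\kappa\le C\sqrt N .
\]
A rejection only reduces the displacement, so $\E(u_1-u_0)^2\le CN$.
\end{proof}

\end{appendices}
\end{document}
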